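# The least feedback gain for a parabolic coupled system with one small diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two coupled linear parabolic equations with constant coefficients on a bounded $C^2$ domain of $\mathbb R^d$. The control acts in the first equation only, on an arbitrary non-empty open set. Let $\beta$ and $\omega_*$ be the diffusion and damping coefficients of the second equation. We show that the least norm of a bounded state feedback giving the decay rate $\omega$ is of order $(\omega-\omega_*)\beta^{-d/(d+1)}$. This holds up to an additive constant, uniformly when $\beta$ is bounded above and $\omega-\omega_*$ is bounded below by a positive number. If the control set is not dense and $\omega$ is large, the norm of the standard Riccati feedback is instead exponential in $\sqrt{(\omega-\omega_*)/\beta}$. An overshoot of this exponential order is then unavoidable, and our feedback does not exceed that order. For the heat equation, the least gain is of order $\omega$ as $\omega\to\infty$, in place of the known bound $e^{C\sqrt\omega}$.

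**2020 MSC:** 35K40, 93D15, 93B52, 47A55

**Keywords.** Parabolic coupled system, Rapid stabilization, Feedback gain, Algebraic Riccati equation, Perturbation determinant

## 1. Introduction

### 1.1. Model problem

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected open set of class $C^2$, and let $\mathcal O\subset\Omega$ be open and non-empty. We study

$$
\begin{aligned}
&y_t-\eta_0\Delta y+\nu_0y+\eta_1z=u\chi_{\mathcal O}&&\text{in }\Omega\times(0,\infty),\\
&z_t-\beta\Delta z+(\kappa+\nu_0)z-y=0&&\text{in }\Omega\times(0,\infty),\\
&y=z=0&&\text{on }\partial\Omega\times(0,\infty),
\end{aligned}\tag{1.1}
$$

where $\eta_0,\beta,\kappa>0$ and $\eta_1,\nu_0\in\mathbb R$. For $\mathbf Y=(y,z)$ in the complex space $\mathbf H=L^2(\Omega)^2$, this reads $\mathbf Y'=\mathbf A\mathbf Y+\mathbf Bu$, with $D(\mathbf A)=(H^2\cap H^1_0)^2$ and $\mathbf Bu=(u\chi_{\mathcal O},0)$.

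**Definition 1.1 (gain and overshoot).** An operator $K\in\mathcal L(\mathbf H,L^2(\Omega))$ *stabilizes with rate $\omega$* if $\mathbf A+\omega+\mathbf BK$ generates an exponentially stable semigroup. Its *gain* is $\|K\|$. Its *overshoot* is $\sup_{t\ge0}\|e^{t(\mathbf A+\omega+\mathbf BK)}\|$.

Akram, Mitra, Nataraj and Ramaswamy [1] proved that every rate $\omega$ is achieved by $K=-\mathbf B^*\mathbf P$, where $\mathbf P=\mathbf P^*\ge0$ solves

$$
(\mathbf A+\omega)^*\mathbf P+\mathbf P(\mathbf A+\omega)-\mathbf P\mathbf B\mathbf B^*\mathbf P+I=0.\tag{1.2}
$$

They also point to the degenerate case $\beta=0$, in which eigenvalues of $\mathbf A$ accumulate at $-\omega_*$, where $\omega_*:=\kappa+\nu_0$. This suggests the question answered here: *how much gain is needed to reach a rate $\omega>\omega_*$, as a function of $\omega$ and $\beta$?*

### 1.2. Literature survey

Riccati feedback for parabolic–ODE systems such as (1.1) with $\beta=0$ is studied in [4]. Observability costs in a different singular limit, that of a vanishing principal coupling, are obtained in [17].

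The closest quantitative results concern scalar equations. Xiang [15] used the Lebeau–Robbiano spectral inequality to stabilize the heat equation with gain and overshoot at most $e^{C\sqrt\omega}$. Xiang, Xiao and Zhang [16] obtained the same bounds for non-self-adjoint equations through a Riccati equation. For impulse output feedback, the gain bound $Ce^{C\omega}$ is proved in [13]. The exponential factor in the spectral inequality is optimal [10]. To our knowledge, no subexponential bound on the gain was known for an arbitrary control set, even for the heat equation.

### 1.3. Methodology and contributions

We determine the order of the least gain, jointly in $\omega$ and $\beta$. This order is the same for every $\mathcal O$, including $\mathcal O=\Omega$.

For the upper bound, we replace the control cost $\|u\|^2$ by $\|u-F\mathbf Y\|^2$. An exponentially large control is then cheap, provided that an operator $F$ of moderate norm can read it from the current state. We arrange this by storing the control signals in trajectories supported in $\mathcal O$.

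Put $a=\omega-\omega_*$ and $m=\sqrt{a/\beta}$. About $m^{d-1}$ signals suffice. Storing $n$ time derivatives of each in $y$ requires a gain $(nm^{d-1})^{2/d}$. The higher derivatives are recovered from $z$, which requires a gain $am^2/n^2$. Balancing these quantities gives $a\beta^{-d/(d+1)}$.

The construction borrows three classical devices: the parametrization of trajectories by one component, as in flatness [11], the Sylvester equation of regulator theory [6], and the maximally flat filter [8]. The matching lower bound uses perturbation determinants and harmonic measure, in the spirit of Bode's integral [7] and the eigenvalue estimates of [3, 5].

### 1.4. Organisation

Section 2 states the results. Section 3 constructs slowly varying open loop controls. Section 4 gives a criterion for small gain and applies it to the heat equation. Section 5 treats the coupled system. Section 6 proves the lower estimates.

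### 1.5. Notations

Fix $\bar\beta>0$. Throughout, $0<\beta\le\bar\beta$. Positive constants $c,C$ may depend on $\Omega,\mathcal O,\eta_0,\eta_1,\kappa,\bar\beta$, but never on $\omega$ or $\beta$.

We write $L=-\Delta$ for the Dirichlet Laplacian, $\lambda_k$ for its eigenvalues, and $\Pi_\lambda$ for its spectral projection on $[0,\lambda]$. By Weyl's law, $\operatorname{rank}\Pi_\lambda\le C\lambda^{d/2}$, and $\operatorname{rank}\Pi_\lambda\ge c\lambda^{d/2}$ for large $\lambda$.

We use the spectral inequality of [10, 12], stated for $C^2$ domains in [13, Theorem 2.1]. For every non-empty open $\mathcal B\subset\Omega$,

$$
\|\phi\|\le e^{C_{\mathcal B}(1+\sqrt\lambda)}\|\phi\|_{L^2(\mathcal B)}\qquad\text{for all }\phi\in\operatorname{Ran}\Pi_\lambda.\tag{1.3}
$$

## 2. Main results

For $\omega>\omega_*$, set

$$
a=\omega-\omega_*,\qquad m=\sqrt{a/\beta},\qquad g=a\,\beta^{-d/(d+1)}.
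$$

**Theorem 2.1 (least gain).** Let $a_1>0$. There are $c,C>0$, depending also on $a_1$, such that the following hold for all $a\ge a_1$ and $0<\beta\le\bar\beta$.

(a) Every $K$ that stabilizes (1.1) with rate $\omega$ satisfies $\|K\|\ge cg-C$.

(b) There is a real $K$ that stabilizes (1.1) with rate $\omega$, has gain at most $Cg$, and has overshoot at most $e^{Cm}$.

Thus the least gain has order $\beta^{-d/(d+1)}$ as $\beta\to0$, for each fixed $\omega>\omega_*$. For fixed $\beta$, it has order $\omega$ as $\omega\to\infty$.

**Theorem 2.2 (overshoot and standard Riccati feedback).** Assume that $\Omega\setminus\overline{\mathcal O}\ne\emptyset$. There is $a_0>0$ such that the following hold for all $a\ge a_0$ and $0<\beta\le\bar\beta$.

(a) Every $K$ that stabilizes (1.1) with rate $\omega$ has overshoot at least $e^{cm}$.

(b) The solution of (1.2) satisfies $e^{cm}\le\|\mathbf B^*\mathbf P\|\le\|\mathbf P\|\le e^{Cm}$.

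**Theorem 2.3 (heat equation).** Consider $y_t-\Delta y=u\chi_{\mathcal O}$ with Dirichlet conditions in $L^2(\Omega)$, and let $\omega\ge1$.

(a) Every $K$ that stabilizes with rate $\omega$ satisfies $\|K\|\ge c\omega-1$.

(b) Some real $K$ stabilizes with rate $\omega$, with gain at most $C\omega$ and overshoot at most $e^{C\sqrt\omega}$.

Our feedbacks are nonlocal and use the whole state, as does $-\mathbf B^*\mathbf P$. We do not claim that they have finite rank.

## 3. Continuous dynamics

Set

$$
A:=\mathbf A+\omega_*=-\begin{pmatrix}\eta_0L&0\\0&\beta L\end{pmatrix}+A_0,\qquad A_0=\begin{pmatrix}\kappa&-\eta_1\\1&0\end{pmatrix},\qquad c_0=\|A_0\|.
$$

The task is to stabilize

$$
\mathbf Y'=A\mathbf Y+\mathbf Bu,\qquad\mathbf Y(0)=\mathbf Y_0,\tag{3.1}
$$

with rate $a$. We write $A(\lambda)$ for the matrix obtained by replacing $L$ with $\lambda$, and $[\mathbf Y]_1$ for the first component of $\mathbf Y$. We use the norm

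$$
|f|_a^2=\int_0^\infty e^{2at}\|f(t)\|^2\,dt .
$$

In Sections 3–5 we assume $a\ge a_0$, where the large constant $a_0$ is fixed last. This suffices for Theorems 2.1(b) and 2.3(b), since the feedback for $a_0$ also serves for smaller rates. Note that

$$
ca\le g\le Cm^2,\qquad\beta^{-1}\le m^2,\qquad\beta g^2\ge ca^2.\tag{3.2}
$$

So $m$, $g$ and $\beta g^2$ are large, uniformly in $\beta$. Fix disjoint open balls $\mathcal O_1,\mathcal O_2\Subset\mathcal O$. All operators constructed in these three sections are real.

### 3.1. Spectral analysis

**Lemma 3.1 (slow and fast modes).** For $\tau$ larger than a constant, there are projections $\mathcal P_\tau$, commuting with $A$ and $L$, with $\|\mathcal P_\tau\|\le2$ and the following properties.

(a) On $\operatorname{Ran}\mathcal P_\tau$ we have $\|A\|\le5\tau$. On $\ker\mathcal P_\tau$ we have $\|e^{tA}\|\le e^{-\tau t}$, and hence $\|A^{-1}\|\le1/\tau$.

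(b) $\operatorname{Ran}\mathcal P_\tau$ increases with $\tau$ and is contained in $(\operatorname{Ran}\Pi_{C\tau/\beta})^2$.

(c) $\|[\mathcal P_\tau\mathbf Y]_1\|\le\|\Pi_{4\tau/\eta_0}y\|+C\tau^{-1}\|\mathbf Y\|$ for $\mathbf Y=(y,z)$.

*Proof.* The operator $A$ is the orthogonal sum of the matrices $A(\lambda_k)$. In one such block, let $s_-\le s_+$ be the numbers $\eta_0\lambda_k$ and $\beta\lambda_k$ in increasing order.

If $s_->2\tau$, take $\mathcal P_\tau=0$. The numerical range of the block then lies in $\{\Re\mu\le-2\tau+c_0\}$. If $s_-\le2\tau$ and $s_+\le4\tau$, take $\mathcal P_\tau=I$.

In the remaining case, take the Riesz projection for the circle $|\mu+s_-|=\tau$. By a Neumann series, it differs by at most $C/\tau$ from the coordinate projection belonging to $s_-$. The two eigenvalues lie within $c_0$ of $-s_-$ and $-s_+$, respectively.

All the assertions now follow block by block. ∎

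### 3.2. Open loop controls

Let $X=\operatorname{Ran}\mathcal P_{2a}$. We record an algebraic fact. Suppose that commuting variables $s,l$ satisfy

$$
(\beta s+\eta_0l-\kappa m^{-2})(s+l)+\eta_1a^{-1}m^{-2}=0.\tag{3.3}
$$

Solving for $l^2$ and using induction gives, for $j\ge1$,

$$
l^j=p_{j,1}(s)\,l+p_{j,2}(s),\tag{3.4}
$$

where $\deg p_{j,1}\le j-1$, $\deg p_{j,2}\le j$, and the absolute values of the coefficients have sum at most $C^j$.

**Lemma 3.2 (few actuators).** There are integers $p\le Cm^{d-1}$ and $q\le Cm$, and linear maps $G:\mathbb C^p\to L^2(\mathcal O_1)$ and $D_j:X\to\mathbb C^p$, such that

$$
\sum_{j=0}^q(A/a)^j\mathcal P_{2a}\mathbf BGD_j=I_X,\qquad\|G\|\le1,\qquad\|D_j\|\le e^{Cm}.
$$

*Proof.* Choose $\Pi=\Pi_{Cm^2}$ so that $X\subset\mathcal E^2$, where $\mathcal E=\operatorname{Ran}\Pi$. Put $l=L/m^2$.

**Step 1. Generators for $\mathcal E$.** Fix $x_0\in\Omega$. For $\phi\in\mathcal E$, the function $\cosh(s\sqrt L)\phi$ is harmonic in $\Omega\times(-1,1)$ and has $L^2$ norm at most $e^{Cm}\|\phi\|$. Hence

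$$
|\partial^\alpha\phi|\le e^{Cm}C^{|\alpha|}|\alpha|!\,\|\phi\|
$$

near $x_0$. On a sufficiently small fixed ball about $x_0$, the Taylor polynomial of degree $k$ therefore approximates $\phi$ within $e^{Cm}2^{-k}\|\phi\|$.

Apply (1.3) on this ball, and take $k=\lceil C'm\rceil$ with $C'$ large enough to absorb the remainder. Since $1/\alpha!\le e^{dm}m^{-|\alpha|}$,

$$
\|\phi\|\le e^{Cm}\max_{|\alpha|\le k}m^{-|\alpha|}|\partial^\alpha\phi(x_0)|.
$$

For $|\gamma|\le k$ and $\gamma_1\le1$, let $f_\gamma\in\mathcal E$ represent the functional $\phi\mapsto m^{-|\gamma|}\partial^\gamma\phi(x_0)$. There are at most $Cm^{d-1}$ such vectors, and $\|f_\gamma\|\le e^{Cm}$. Repeated use of $\partial_1^2=-L-\sum_{i\ge2}\partial_i^2$ produces at most $d^k$ terms and gives

$$
\|\phi\|\le e^{Cm}\max_{j\le k,\,\gamma}|\langle\phi,l^jf_\gamma\rangle|.
$$

By duality, every $f\in\mathcal E$ is a combination of the $l^jf_\gamma$, $j\le k$, with coefficients bounded by $e^{Cm}\|f\|$.

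**Step 2. Generators for $\mathcal E^2$.** By the Cayley–Hamilton theorem, $s=A/a$ and $l$ satisfy (3.3). Also,

$$
(0,f)=A(f,0)+((\eta_0L-\kappa)f,0).
$$

By (3.4), every unit vector of $\mathcal E^2$ is thus a combination of $(A/a)^j(f_\gamma,0)$ and $(A/a)^j(lf_\gamma,0)$, $j\le k+1$, with coefficients bounded by $e^{Cm}$.

**Step 3. Localization.** By (1.3) and duality, each $f_\gamma$ and each $lf_\gamma$ is the image under $\Pi$ of a function in $L^2(\mathcal O_1)$ of norm at most $e^{Cm}$. Use these functions, multiplied by $e^{-Cm}$, as the columns of $G$. Apply $\mathcal P_{2a}=\mathcal P_{2a}\Pi$ to the representation in Step 2. Choosing the coefficients of least Euclidean norm defines the linear maps $D_j$. ∎

**Lemma 3.3 (slowly varying controls).** There is $C_*\ge1$ with the following property. For every integer $N\ge m$ and every $\mathbf Y_0\in X$, there is $v\in C_c^\infty((0,\infty);\mathbb C^p)$ such that the solution $\mathbf Y^r=(y^r,z^r)$ of (3.1) with $u=Gv$ satisfies

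$$
|\partial_t^jv|_a+|\partial_t^j\mathbf Y^r|_a\le C_*^Na^j\|\mathbf Y_0\|,\qquad0\le j\le N+1.
$$

*Proof.* Fix a probability density $\vartheta_0\in C_c^\infty(0,1)$. Let $\vartheta$ be the convolution of $N+q+2$ copies of $a\vartheta_0(a\,\cdot)$. It is supported in $(0,t_*)$ with $at_*\le CN$, and $\|\vartheta^{(j)}\|_\infty\le(Ca)^{j+1}$ for $j\le N+q+1$. Set

$$
v=-\sum_{i=0}^q(\partial_t/a)^i\big(\vartheta(t)D_ie^{tA}\mathbf Y_0\big).
$$

Integration by parts and Lemma 3.2 give $\int_0^{t_*}e^{-tA}\mathcal P_{2a}\mathbf BGv\,dt=-\mathbf Y_0$. Hence $\mathcal P_{2a}\mathbf Y^r=0$ for $t\ge t_*$.

On $X$ we have $\|A\|\le10a$. Moreover, $e^{Cat_*}$, $e^{Cm}$ and fixed powers of $a$ are bounded by $C^N$. Leibniz's rule therefore gives the estimate for $v$.

The function $\partial_t^j\mathbf Y^r$ solves (3.1) with data $A^j\mathbf Y_0$ and control $Gv^{(j)}$. Its component in $X$ is estimated by Duhamel's formula on $[0,t_*]$. Its component in $\ker\mathcal P_{2a}$ is estimated by Lemma 3.1(a) and Young's inequality. ∎

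## 4. Feedback operator and the scalar case

### 4.1. A Riccati equation with a cross term

**Lemma 4.1 (criterion for small gain).** Let $F\in\mathcal L(\mathbf H,L^2(\Omega))$ satisfy $\|F\|\le Cg$ and the following conditions.

(i) $|Fe^{tA}\mathbf Y_0|_a^2\le Cg\|\mathbf Y_0\|^2$ for all $\mathbf Y_0\in\ker\mathcal P_{2a}$.

(ii) For every $\mathbf Y_0\in X$, some solution $(\mathbf Y,u)$ of (3.1) satisfies $|u-F\mathbf Y|_a\le\|\mathbf Y_0\|$ and $|\mathbf Y|_a\le e^{Cm}\|\mathbf Y_0\|$.

Then some $K$ stabilizes (3.1) with rate $a$, with gain at most $Cg$ and overshoot at most $e^{Cm}$. It is real if $F$ is real.

*Proof.* Split $\mathbf Y_0$ using $\mathcal P_{2a}$, and use the zero control for its component in the kernel. With $\epsilon=e^{-C'm}$ and $C'$ large, we obtain

$$
\inf_u\big(|u-F\mathbf Y|_a^2+\epsilon|\mathbf Y|_a^2\big)\le Cg\|\mathbf Y_0\|^2\qquad\text{for all }\mathbf Y_0\in\mathbf H.
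$$

This is the standard linear quadratic problem for $A_F=A+a+\mathbf BF$, with control $e^{at}(u-F\mathbf Y)$. Its cost is finite and its state weight is coercive. By [2, Part V, Chapter 1], the infimum equals $\langle\mathbf P_F\mathbf Y_0,\mathbf Y_0\rangle$, where $\mathbf P_F$ is the unique non-negative solution of

$$
A_F^*\mathbf P_F+\mathbf P_FA_F-\mathbf P_F\mathbf B\mathbf B^*\mathbf P_F+\epsilon I=0.
$$

The optimal feedback is $K=F-\mathbf B^*\mathbf P_F$, and it stabilizes with rate $a$. Since $\|\mathbf P_F\|\le Cg$, we have $\|K\|\le Cg$.

For $W(t)=e^{t(A+a+\mathbf BK)}\mathbf Y_0$, the energy inequality gives $\frac d{dt}\|W\|^2\le Cg\|W\|^2$. Also, $\int_0^\infty\|W\|^2dt\le Cg\epsilon^{-1}\|\mathbf Y_0\|^2$. Thus

$$
\|W(t)\|^2\le(1+Cg^2/\epsilon)\|\mathbf Y_0\|^2\le e^{Cm}\|\mathbf Y_0\|^2.\qquad∎
$$

**Lemma 4.2 (storage in small balls).** There are $c,C>0$ with the following property. If $\mathcal X$ is a Hilbert space with $1\le\dim\mathcal X\le cM^{d/2}$, there is an $L^2$ isometry $E:\mathcal X\to C_c^\infty(\mathcal O_1)$ such that every $w=E\zeta+M^{-1}LE\zeta'$ satisfies

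$$
c(\|\zeta\|+\|\zeta'\|)\le\|w\|\le C(\|\zeta\|+\|\zeta'\|),\qquad\|Lw\|\le CM\|w\|,\qquad\|\Pi_\lambda w\|\le C\frac\lambda M\|w\|.
$$

*Proof.* Let $\varphi=\Delta\varphi_0$, where $0\ne\varphi_0\in C_c^\infty(B(0,1))$ is real. Map an orthonormal basis of $\mathcal X$ to normalized, rescaled copies of $\varphi$ in disjoint balls of radius $M^{-1/2}$. The functions $\varphi$ and $\Delta\varphi$ are linearly independent. Scaling therefore gives the first two estimates, and also $\|L^{-1}w\|\le C\|w\|/M$. The last estimate follows. ∎

**Lemma 4.3 (response of the fast modes).** Let $\tau\ge2a$. Let $J$ be a square matrix, and let the matrix $R$ satisfy $\|RJ^j\xi\|\le(\tau/2)^j\|\xi\|_\circ$ for all $j\ge0$ and some norm $\|\cdot\|_\circ$. There is a linear map $\Sigma$ into $\mathbf H$, with $\|\Sigma\xi\|\le6\tau^{-1}\|\xi\|_\circ$, that has the following property.

If $v,\mathbf Y^r$ are as in Lemma 3.3 and

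$$
\xi'=J\xi+\mathsf e_1,\qquad\xi(0)=0,\qquad v=R\xi+\mathsf e_2,
$$

then $|(I-\mathcal P_\tau)\mathbf Y^r-\Sigma\xi|_a\le|\Sigma\mathsf e_1|_a+3|\mathsf e_2|_a$.

*Proof.* Put $B_\tau=(I-\mathcal P_\tau)\mathbf BG$ and $\Sigma=-\sum_{j\ge0}A^{-j-1}B_\tau RJ^j$, with inverses taken on $\ker\mathcal P_\tau$. Lemma 3.1(a) gives convergence and the bound on $\Sigma$, and $\Sigma J-A\Sigma=B_\tau R$.

The difference $W=(I-\mathcal P_\tau)\mathbf Y^r-\Sigma\xi$ lies in $\ker\mathcal P_\tau$ and solves $W'=AW+B_\tau\mathsf e_2-\Sigma\mathsf e_1$. By Lemma 3.1(b), $W(0)=0$. Young's inequality and $\tau-a\ge1$ finish the proof. ∎

### 4.2. Proof of Theorem 2.3(b)

Lemmas 3.2, 3.3, 4.1 and 4.3 hold with the same proofs for $A=-L$, $\mathbf B=\chi_{\mathcal O}$, $\mathcal P_\tau=\Pi_\tau$ and $a=g=m^2=\omega$. Step 2 of Lemma 3.2 is simply omitted.

Take $N=\lceil m\rceil$, $M_1=2C_*\omega$ and $M_2=2M_1$. For $y_0\in X$, take $v,y^r$ from Lemma 3.3 and put

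$$
\xi=(M_1^{-j}v^{(j)})_{0\le j<N}\in\mathbb C^{pN}.
$$

Then $v=R\xi$ and $\xi'=J\xi+\mathsf e$, where $R$ is a coordinate projection, $J$ is $M_1$ times a shift, and $|\mathsf e|_a\le M_12^{-N}\|y_0\|$.

Since $pN\le C\omega^{d/2}$, Lemma 4.2 with $M$ a large multiple of $\omega$ gives an isometry $E$ on $\mathbb C^{pN}$ with $\|\Pi_{M_2}E\|\le1/4$. The function $y=y^r+E\xi$ starts at $y_0$ and solves the heat equation with control

$$
u=\mathcal U\xi+E\mathsf e,\qquad\mathcal U=GR+EJ+LE,\qquad\|\mathcal U\|\le C\omega.
$$

Apply Lemma 4.3 with $\tau=M_2$, and set $\mathcal V=(I-\Pi_{M_2})E+\Sigma$. Then $\|\mathcal V-E\|\le1/2$ and $|(I-\Pi_{M_2})y-\mathcal V\xi|_a\le|\mathsf e|_a$. Let $\mathcal V^+$ be a real left inverse of $\mathcal V$ of norm at most $2$, and define

$$
F=\mathcal U\mathcal V^+(I-\Pi_{M_2}).
$$

We get $\|F\|\le C\omega$ and $|u-Fy|_a\le C\omega^22^{-N}\|y_0\|\le\|y_0\|$. Also $|y|_a\le e^{Cm}\|y_0\|$. Finally, $\|Fe^{-tL}\|\le C\omega e^{-M_2t}$, which gives condition (i). Lemma 4.1 applies. ∎

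## 5. Stabilization of the coupled system

The preceding construction stores about $m^d$ numbers. For small $\beta$, this exceeds the capacity $g^{d/2}$ that Lemma 4.2 provides at gain $g$. We therefore store most of them in $z$. Put

$$
n=\big\lceil m\beta^{d/(2d+2)}\big\rceil.
$$

Then

$$
m^{1/(d+1)}\le n\le Cm,\qquad nm^{d-1}\le2g^{d/2},\qquad g/4\le am^2/n^2\le g.\tag{5.1}
$$

In particular, $m^Ce^{-n}\to0$ as $a\to\infty$, uniformly in $\beta$, for every fixed $C$.

### 5.1. Storage in the second component

Adding zero columns to $G$, we may assume $p=p_0\lceil m\rceil^{d-1}$ with a constant integer $p_0$. Let $Q\Subset\mathcal O_2$ be a union of $p_0$ coordinate cubes of fixed side $\pi\ell$, $\ell\le1$, with disjoint closures. Identify each $i\in\{1,\dots,p\}$ with one cube and one multi-index $\nu(i)\in\{1,\dots,\lceil m\rceil\}^{d-1}$.

For an integer $N\ge m$ and a constant $b\ge4$, both chosen below, set

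$$
k_j=\lceil bN^2/j\rceil,\qquad\theta_j=bN^2/k_j,\qquad1\le j\le N.
$$

Then $k_j\ge bN$ and $j-\frac14\le\theta_j\le j$. In particular the $k_j$ are distinct.

Let $\psi_{ij}$ be the normalized Dirichlet sine eigenfunction of the cube of $i$ with indices $(k_j,\nu(i))$, extended by zero. Its eigenvalue multiplied by $\beta$ is $\sigma_j+\gamma_i$, where

$$
\sigma_j=\beta k_j^2/\ell^2\ge2\beta N^2,\qquad0\le\gamma_i=\beta|\nu(i)|^2/\ell^2\le Ca.
$$

The map $Z_0\xi=\sum_{i,j}\xi_{ij}\psi_{ij}$ is an isometry from $\mathbb C^{pN}$ into $L^2(\Omega)$.

**Lemma 5.1 (local high-pass filter).** One can fix $b$ independently of $N$ so that the following holds. There is a contraction $\Phi$ on $L^2(\Omega)$ such that

$$
\|\Phi Z_0\xi\|\ge\tfrac34\|\xi\|,\qquad\|\Phi z\|\le(C/N^2)^N\|\Delta^Nz\|_{L^2(\mathcal O_2)},
$$

the latter whenever the distribution $\Delta^Nz$ belongs to $L^2(\mathcal O_2)$. Here $C$ is independent of $N$.

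*Proof.* Choose $r_0>0$ with $Q+B(0,3r_0)\subset\mathcal O_2$. Fix a radial probability density $\rho\in C_c^\infty(B(0,r_0))$ with $\widehat\rho\ge0$, and write $\rho_s=s^{-d}\rho(\cdot/s)$. Let $\Theta$ be convolution with $\rho_{1/N}$, so that $0\le\Theta\le I$ on $L^2(\mathbb R^d)$. Define

$$
\varpi(x)=\sum_{j=0}^N\binom{2N}jx^j(1-x)^{2N-j}=(1-x)^N\varpi_1(x),\qquad\Phi=\chi_Q\,\varpi(\Theta).
$$

On $[0,1]$ we have $0\le\varpi\le1$ and $0\le\varpi_1\le4^N$. Markov's inequality for the binomial law gives $\varpi(x)\ge1-2x$.

By the mean value property, the Newton potential of $\delta_0-\rho$ is an integrable function supported in $B(0,r_0)$. Hence $I-\Theta$ is $-\Delta$ followed by a convolution of norm at most $C/N^2$, with kernel supported in $B(0,r_0/N)$. Thus $\varpi(\Theta)$ is $(-\Delta)^N$ followed by a convolution of norm at most $(C/N^2)^N$, with kernel supported in $B(0,2r_0)$. This proves the second estimate.

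Now let $f=Z_0\xi$ and $w=\Theta f$. Then $\|w\|\le\|f\|$ and $\|\partial_1w\|\le CN\|f\|$. On each cube, expand $w$ in a sine series in $x_1$ and integrate the coefficients by parts once. Use $\sup_{x_1}|w|^2\le2\|w\|_{L^2(\mathbb R)}\|\partial_1w\|_{L^2(\mathbb R)}$ for the boundary terms. The part of the series with indices at least $bN$ has squared norm at most

$$
\frac{C\|w\|\|\partial_1w\|}{bN}+\frac{C\|\partial_1w\|^2}{(bN)^2}\le\frac Cb\|f\|^2.
$$

So $\langle\Theta f,f\rangle\le Cb^{-1/2}\|f\|^2\le\|f\|^2/8$ for large $b$. Therefore $\langle\Phi f,f\rangle\ge\frac34\|f\|^2$. ∎

Define real numbers $r_j$ by

$$
f_N(\mu):=\prod_{j=1}^N\frac\mu{\mu+\sigma_j}=1-\sum_{j=1}^N\frac{r_j}{\mu+\sigma_j},
$$

and define matrices by

$$
(R\xi)_i=\sum_jr_j\xi_{ij},\qquad(J\xi)_{ij}=-(\sigma_j+\gamma_i)\xi_{ij}+(R\xi)_i,\qquad(\mathbf 1v)_{ij}=v_i.
$$

For $\mathbf Y_0\in X$, take $v,\mathbf Y^r$ from Lemma 3.3. Let $\xi(t)$ solve $\xi_{ij}'=-(\sigma_j+\gamma_i)\xi_{ij}+v_i$ with $\xi(0)=0$. With $\mathsf e=v-R\xi$, we have

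$$
\xi'=J\xi+\mathbf 1\mathsf e,\qquad v=R\xi+\mathsf e.\tag{5.2}
$$

**Lemma 5.2 (error terms).** With $C$ independent of $N$,

$$
|\mathsf e|_a+a^{-1}|\mathsf e'|_a+|\Phi z^r|_a\le(Cm^2/N^2)^N\|\mathbf Y_0\|.
$$

*Proof.* The Laplace transforms satisfy $\widehat{\mathsf e}_i(\mu)=f_N(\mu+\gamma_i)\widehat v_i(\mu)$. On $\Re\mu=-a$ we have $|\mu+\gamma_i|\le C|\mu|$ and $|\mu+\gamma_i+\sigma_j|\ge\beta N^2$. By Plancherel's theorem,

$$
|\mathsf e^{(j)}|_a\le\big(C/(\beta N^2)\big)^N|v^{(N+j)}|_a,\qquad j=0,1.
$$

Lemma 3.3 and $a/\beta=m^2$ bound the first two terms.

In $\mathcal O_2$ the control $Gv$ vanishes, so

$$
(\partial_t-\eta_0\Delta-\kappa)(\partial_t-\beta\Delta)z^r+\eta_1z^r=0.
$$

This is (3.3) applied to $z^r$, with $s=\partial_t/a$ and $l=-\Delta/m^2$. Also $lz^r=(y^r-\partial_tz^r)/a$. By (3.4) and Lemma 3.3, the restriction of $\Delta^Nz^r$ to $\mathcal O_2$ has $|\cdot|_a$ norm at most $(Cm^2)^N\|\mathbf Y_0\|$. Now apply Lemma 5.1. ∎

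Since $n\le Cm$, we can now fix $N=\lceil C_1m\rceil$ with $C_1$ so large that

$$
|\mathsf e|_a+a^{-1}|\mathsf e'|_a+|\Phi z^r|_a\le e^{-5n-m}\|\mathbf Y_0\|.\tag{5.3}
$$

**Lemma 5.3 (powers of $J$).** We have $\|R\|+\|J\|\le m^C$. There is $M_0$, with $\max\{a,g\}\le M_0\le Cg$, such that

$$
\|J^k\|\le m^Ce^{5n}M_0^k\qquad\text{for all }k\ge0.
$$

*Proof.* Computing residues gives

$$
|r_j|=\sigma_j\prod_{k\ne j}\frac{\theta_k^2}{|\theta_k^2-\theta_j^2|}.
$$

If each $\theta_k$ is replaced by $k$, the product equals $2(N!)^2/((N-j)!(N+j)!)\le2$. The actual product is therefore at most

$$
2\prod_{k\ne j}\Big(1-\frac1{4|k-j|}\Big)^{-1}\Big(1-\frac1{2(k+j)}\Big)^{-1}\le N^C.
$$

This proves the first assertion.

For fixed $i$, the matrix $J$ acts on $\mathbb C^N$ as $J_0-\gamma_i$. Here $J_0=-\sigma+\mathbf 1r^T$, with $\sigma=\operatorname{diag}(\sigma_j)$ and $\mathbf 1$ the column of ones. The characteristic polynomial of $J_0$ is $\mu^N$, and

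$$
(\mu-J_0)^{-1}=(\mu+\sigma)^{-1}+f_N(\mu)^{-1}(\mu+\sigma)^{-1}\mathbf 1r^T(\mu+\sigma)^{-1}.
$$

Let $\varrho=\beta b^2N^4/(\ell n)^2$. By (5.1), $cg\le\varrho\le Cg$. Since $\sigma_j=\varrho n^2/\theta_j^2$ and $\theta_j\ge3j/4$, the product formula for $\sinh$ gives

$$
|f_N(\mu)|^{-1}\le\prod_{j\ge1}\Big(1+\frac{16n^2}{9j^2}\Big)\le e^{4\pi n/3}\le e^{5n}\qquad\text{for }|\mu|\ge\varrho.
$$

Choose a radius in $[\varrho,2\varrho]$ at distance at least $\varrho/(4N)$ from every $\sigma_j$. Cauchy's formula on that circle gives $\|J_0^k\|\le m^Ce^{5n}(2\varrho)^k$. The binomial formula and $\gamma_i\le Cg$ complete the proof. ∎

### 5.2. Proof of Theorem 2.1(b)

Put $M_1=e^6M_0$, $M_2=2M_1$ and $M_3=C_2M_2$, where the large constant $C_2$ is fixed below. By Lemma 5.3,

$$
\|J^j\|\le m^Ce^{-n}M_1^j\qquad\text{for }j\ge n.\tag{5.4}
$$

**Step 1. The storage in $z$ needs few sources.** Let

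$$
Z_1\xi=\rho_{m^{-3}}*Z_0\xi\in C_c^\infty(\mathcal O_2),\qquad S_1=Z_1J+\beta LZ_1.
$$

Since $\|\nabla Z_0\xi\|\le Cm^2\|\xi\|$, we have $\|Z_1-Z_0\|\le C/m$. Thus

$$
\|Z_1\xi\|\le\|\xi\|\le2\|\Phi Z_1\xi\|.\tag{5.5}
$$

Let $\partial_\nu$ be the outward normal derivative and $dS$ the surface measure on $\partial Q$. Green's formula gives

$$
S_1\xi=\rho_{m^{-3}}*\Big(\sum_i(R\xi)_i\sum_j\psi_{ij}+\beta\,\partial_\nu(Z_0\xi)\,dS\Big).
$$

On each face, the normal derivative is a combination of products of $d-1$ sines, each index taking at most $Cm$ values. Hence $\operatorname{rank}S_1\le Cm^{d-1}$.

Let $T$ be the orthogonal projection onto $(\ker S_1\cap\ker R)^\perp$. Then $\operatorname{rank}T\le Cm^{d-1}$. Both $R$ and $S_1:\mathbb C^{pN}\to H^2$ have norm at most $m^C$. By (3.2), we can choose a fixed power $\Gamma$ of $m$ such that

$$
\|S_1\xi\|_{H^2}+\|R\xi\|\le m^{-1}\beta g\,\Gamma\|T\xi\|.\tag{5.6}
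$$

**Step 2. Storing $n$ derivatives of these sources.** Define

$$
\mathcal C\xi=\Gamma\,(M_1^{-j}TJ^j\xi)_{0\le j\le n}\in(\operatorname{Ran}T)^{n+1}.
$$

By (5.1), the target space has dimension at most $Cg^{d/2}$. For large $C_2$, Lemma 4.2 therefore applies to it with $M=M_3$. Put

$$
Z_2=E\mathcal C,\qquad S_2=Z_2J+\beta LZ_2,
$$

$$
s(\xi)=\|\mathcal CJ\xi\|+\beta M_3\|\mathcal C\xi\|,\qquad\|\xi\|_*=s(\xi)+g^{-1}\|\xi\|.
$$

Lemma 4.2 gives, with constants independent of $C_2$,

$$
cs(\xi)\le\|S_2\xi\|\le Cs(\xi),\qquad\|LS_2\xi\|\le CM_3s(\xi),\qquad\|\Pi_{4M_2/\eta_0}S_2\xi\|\le\frac C{C_2}s(\xi).\tag{5.7}
$$

Moreover, $\|Z_2\xi\|\le s(\xi)/(\beta g)$. Since $Z_2\xi$ vanishes on $\mathcal O_2$, we have $\Phi Z_2=0$.

For $j<n$, $(\mathcal CJ\xi)_j=M_1(\mathcal C\xi)_{j+1}$. By (5.4),

$$
\|\mathcal CJ\xi\|\le M_1\|\mathcal C\xi\|+m^Ce^{-n}\|\xi\|.
$$

Applying this to $\xi$ and $J\xi$ gives the first estimate in

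$$
s(J\xi)\le M_1\|\xi\|_*,\qquad\|S_1J^j\xi\|_{H^2}+\|RJ^j\xi\|\le m^{-1}M_1^j\|\xi\|_*\quad(j\ge0).\tag{5.8}
$$

The second follows from (5.6), using the definition of $\mathcal C$ when $j\le n$ and (5.4) when $j>n$.

**Step 3. Definition of $F$.** Put $Z=Z_1+Z_2$, $S=S_1+S_2$ and

$$
\mathcal U=GR+SJ+(\eta_0L-\kappa)S+\eta_1Z.
$$

The estimates above and $\beta g^2\ge1$ imply

$$
\|\mathcal U\xi\|\le Cg\|\xi\|_*.\tag{5.9}
$$

By (5.8), Lemma 4.3 applies with $\tau=M_2$ and $\|\cdot\|_\circ=m^{-1}\|\cdot\|_*$. Let $\Sigma$ be the resulting map, and define

$$
\Psi\mathbf Y=[(I-\mathcal P_{M_2})\mathbf Y]_1,\qquad\mathcal V\xi=\Psi(S\xi,Z\xi)+[\Sigma\xi]_1.
$$

By Lemma 3.1(c),

$$
\begin{aligned}
\|\mathcal V\xi-S_2\xi\|&\le\|\Pi_{4M_2/\eta_0}S_2\xi\|+2\|S_1\xi\|+\|\Sigma\xi\|+Cg^{-1}(\|S\xi\|+\|Z\xi\|)\\
&\le C\Big(\frac1{C_2}+\frac1m+\frac1g+\frac1{\beta g^2}\Big)s(\xi)+\frac Cg\|\xi\|,
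\end{aligned}
$$

where $C$ is independent of $C_2$. Fix $C_2$ large, and then $a_0$ large. The lower bound in (5.7) absorbs the multiple of $s(\xi)$. Together with (5.5) and (5.9), this yields

$$
\|\mathcal U\xi\|\le C\big(g\|\mathcal V\xi\|+\|\Phi Z\xi\|\big)\qquad\text{for all }\xi\in\mathbb C^{pN}.
$$

Consequently, the rule $\mathcal K(g\mathcal V\xi,\Phi Z\xi)=\mathcal U\xi$ defines a linear map of norm at most $C$ on a subspace of $\mathbf H$. Extend it by zero on the orthogonal complement, and set

$$
F\mathbf Y=\mathcal K(g\Psi\mathbf Y,\Phi z),\qquad\mathbf Y=(y,z).
$$

Then $\|F\|\le Cg$.

**Step 4. Verification of Lemma 4.1.** For $\mathbf Y_0\in\ker\mathcal P_{2a}$, Lemma 3.1(a) gives

$$
\|Fe^{tA}\mathbf Y_0\|\le C(ge^{-M_2t}+e^{-2at})\|\mathbf Y_0\|.
$$

Since $M_2-a\ge g$, condition (i) holds.

For $\mathbf Y_0\in X$, let $v,\mathbf Y^r,\xi,\mathsf e$ be as in (5.2). Define

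$$
\tilde z=Z\xi,\qquad\tilde y=\tilde z_t+\beta L\tilde z,\qquad\tilde u=\tilde y_t+(\eta_0L-\kappa)\tilde y+\eta_1\tilde z.
$$

These functions are smooth, are supported in $\mathcal O_1\cup\mathcal O_2$, and vanish near $t=0$. Therefore

$$
\mathbf Y=\mathbf Y^r+(\tilde y,\tilde z),\qquad u=Gv+\tilde u
$$

solve (3.1) with initial value $\mathbf Y_0$. By (5.2),

$$
\tilde y=S\xi+Z\mathbf 1\mathsf e,\qquad u-\mathcal U\xi=G\mathsf e+S\mathbf 1\mathsf e+Z\mathbf 1\mathsf e'+(\eta_0L-\kappa)Z\mathbf 1\mathsf e.
$$

Lemma 5.3 bounds the norms of $Z$, $LZ$, $S$ and $\Sigma$ by $m^Ce^{5n}$. Thus (5.3) and Lemma 4.3 give

$$
|u-\mathcal U\xi|_a+g|\Psi\mathbf Y-\mathcal V\xi|_a+|\Phi z-\Phi Z\xi|_a\le m^Ce^{-m}\|\mathbf Y_0\|.
$$

By the definition of $\mathcal K$, it follows that $|u-F\mathbf Y|_a\le\|\mathbf Y_0\|$.

Finally, the equations for the $\xi_{ij}$ give $|\xi|_a\le m^C|v|_a$. Hence $|\mathbf Y|_a\le e^{Cm}\|\mathbf Y_0\|$ by Lemma 3.3. Condition (ii) holds, and Lemma 4.1 proves the theorem. ∎

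## 6. Lower estimates

We use standard facts on singular values, traces and determinants, for which see [14].

### 6.1. Proof of Theorem 2.1(a)

Here we assume only $a\ge a_1$. Put $M=\|K\|+c_0$. It suffices to show $M\ge cg$. Suppose instead that $M/g\to0$ along a sequence of triples $(a,\beta,K)$ for which $A+\mathbf BK$ has its spectrum in $\{\Re\mu\le-a\}$. Then $g\to\infty$ and $m\to\infty$. All limits below refer to this sequence.

**Step 1. Reduction to a perturbation of small rank.** Write

$$
A+\mathbf BK=\mathcal A_0+\binom{K'}0,\qquad\mathcal A_0=\begin{pmatrix}-\eta_0L&0\\I&-\beta L\end{pmatrix},\qquad\|K'\|\le M.
$$

Let $\Lambda=\sqrt{Mg}$ and $\Lambda'=\max\{a,\Lambda\}\le Cg$. Put $\Pi=\Pi_{\Lambda/\eta_0}$, $r=\operatorname{rank}\Pi$, and

$$
K_<=\binom{\Pi K'}0,\qquad K_>=\binom{(I-\Pi)K'}0,\qquad\mathcal A_1=\mathcal A_0+K_>.
$$

List, with multiplicity, the numbers $\eta_0\lambda_k$ and $\beta\lambda_k$ that are less than $a$, as $s_1,\dots,s_{\mathcal N}$. By Weyl's law, $cm^d\le\mathcal N\le Cm^d$, and at least $c\mathcal N$ of them are at most $a/4$. Since $g^{d/2}\sqrt{g/a}=m^d$,

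$$
\frac r{\mathcal N}\sqrt{\frac{\Lambda'}a}\le C\Big(\frac\Lambda g\Big)^{d/2}\longrightarrow0.\tag{6.1}
$$

**Step 2. The determinant of this perturbation.** Let $\varepsilon=\frac1{10}\sqrt{a/\Lambda'}$ and $\mathbb D=\{|w-1|\le1-\varepsilon\}$. For $w\in\mathbb D$ and $\mu=\Lambda'w^2$,

$$
\operatorname{dist}(\mu,(-\infty,0])\ge\Lambda'(\Re w)^2\ge\frac a{100},\qquad\operatorname{dist}(\mu,(-\infty,-\Lambda])\ge\frac\Lambda{100}.
$$

The first bound follows from $|w^2+s^2|=|w+is||w-is|$. It implies the second when $\Lambda'=a$. When $\Lambda'=\Lambda$, use $|w\pm is|\ge\sqrt2-1$ for $s\ge1$.

The triangular form of $\mathcal A_0$ and $a\ge a_1$ now give $\|(\mu-\mathcal A_0)^{-1}K_>\|\le CM/\Lambda\to0$. Hence

$$
\|(\mu-\mathcal A_0)^{-1}\|+\|(\mu-\mathcal A_1)^{-1}\|\le\frac C{\Lambda'(\Re w)^2}.
$$

The function

$$
U(w)=\log\big|\det\big(I-K_<(\Lambda'w^2-\mathcal A_1)^{-1}\big)\big|
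$$

is subharmonic near $\mathbb D$. Since $\operatorname{rank}K_<\le r$ and $M/\Lambda'\to0$, eventually

$$
U(w)\le r\log\big(1+(\Re w)^{-2}\big),\qquad U(1)\ge-r.
$$

Let $H$ be the Poisson integral over $\partial\mathbb D$ of this upper bound. At $w=1-(1-\varepsilon)e^{i\phi}$ we have $\Re w\ge\frac12(1-\cos\phi)$. Therefore $H\ge\max\{U,0\}$, $H(1)\le Cr$ and $(H-U)(1)\le Cr$.

Fix a closed disc $\mathcal D\subset\{|\zeta-5|\le1\}$. The disc $\varepsilon\mathcal D$ lies in $\mathbb D$ at distance at least $3\varepsilon$ from the boundary. Harnack's inequality gives $H\le Cr/\varepsilon$ on it.

The Green function of $\mathbb D$ with pole at the centre of $\varepsilon\mathcal D$ is at least $c\varepsilon$ at $1$. By comparison with the right half-plane, it is at most $C_{\mathcal D}$ on $\partial(\varepsilon\mathcal D)$. The minimum principle for the non-negative superharmonic function $H-U$ thus gives $\inf_{\varepsilon\mathcal D}(H-U)\le C_{\mathcal D}r/\varepsilon$. By (6.1),

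$$
\inf_{\zeta\in\mathcal D}|U(\varepsilon\zeta)|=o(\mathcal N)\qquad\text{for every such disc }\mathcal D.\tag{6.2}
$$

**Step 3. Comparison with a stable operator.** Let

$$
\mathcal Q=\operatorname{diag}\big((a-\eta_0L)_+,(a-\beta L)_+\big),\qquad\mathcal A_2=\mathcal A_1-\mathcal Q.
$$

Then $\operatorname{rank}\mathcal Q=\mathcal N$ and $\|\mathcal Q\|\le a$. The diagonal entries of $\mathcal A_0-\mathcal Q$ are $-\max\{\eta_0L,a\}$ and $-\max\{\beta L,a\}$. As in Step 2, uniformly for $|\mu|\le a/2$,

$$
\|(\mu-\mathcal A_2)^{-1}\|\le C/a,\qquad\|(\mu-\mathcal A_2)^{-1}-(\mu-\mathcal A_0+\mathcal Q)^{-1}\|=o(1/a).\tag{6.3}
$$

The operator $A+\mathbf BK=\mathcal A_2+K_<+\mathcal Q$ has no spectrum in this disc. Hence

$$
V(x)=\mathcal N^{-1}\log\big|\det\big(I-(K_<+\mathcal Q)(ax-\mathcal A_2)^{-1}\big)\big|
$$

is harmonic in the complex disc $|x|<1/2$.

The perturbation of $I$ in this determinant has rank at most $r+\mathcal N$. Its first $r$ singular values are at most $C\Lambda'/a$, and the others are at most $C$. By (6.1), $V\le C$.

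Now take $x=\zeta^2/100$ with $|\zeta-5|\le1$, so that $\mu=ax=\Lambda'(\varepsilon\zeta)^2$. The determinant defining $V$ is the product of the one defining $U(\varepsilon\zeta)$ and $\det(I-\mathcal Q(\mu-\mathcal A_2)^{-1})$.

The operator $I-\mathcal Q(\mu-\mathcal A_0+\mathcal Q)^{-1}$ has the uniformly bounded inverse $I+\mathcal Q(\mu-\mathcal A_0)^{-1}$. By triangularity, its determinant is $\prod_i(\mu+s_i)/(\mu+a)$. By (6.3), replacing $\mathcal A_2$ with $\mathcal A_0-\mathcal Q$ changes the logarithm of the modulus by $o(\mathcal N)$. Thus, uniformly in $\zeta$,

$$
V(x)=\frac{U(\varepsilon\zeta)}{\mathcal N}+\frac1{\mathcal N}\sum_i\log\Big|x+\frac{s_i}a\Big|-\log|x+1|+o(1).\tag{6.4}
$$

**Step 4. Passage to the limit.** Along a subsequence, $\mathcal N^{-1}\sum_i\delta_{s_i/a}$ converges to a probability measure $\nu$ on $[0,1]$ with $\nu([0,1/4])>0$.

By (6.2) and (6.4), the functions $V$ are bounded below at some points of a fixed compact subset of $\{|x|<1/2\}$. By Harnack's inequality, a further subsequence converges locally uniformly to a harmonic function $V_\infty$. Since $\mathcal D$ in (6.2) is arbitrary,

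$$
V_\infty(x)+\log|x+1|=\int\log|x+s|\,d\nu(s)
$$

on a dense subset of a non-empty open set. By continuity and analytic continuation, this holds on $\{|x|<1/2\}\setminus(-1/2,0]$, and so almost everywhere in the disc.

The left side is harmonic in the disc. The distributional Laplacian of the right side has positive mass on $[-1/4,0]$. This is a contradiction. ∎

### 6.2. Proof of Theorem 2.2

**Step 1. A wave packet away from $\mathcal O$.** Let $\mathcal B\Subset\Omega\setminus\overline{\mathcal O}$ be a ball. Put $k=m/\sqrt8$ and $j_0=\lfloor c_1k\rfloor$, with $c_1$ small. By [9, Theorem 1.4.2], there is $\chi\in C_c^\infty(\mathcal B)$, equal to $1$ on a fixed smaller ball, with $|\partial^\alpha\chi|\le(Cj_0)^{|\alpha|}$ for $|\alpha|\le2j_0$.

Let $f=e^{ikx_1}\chi$ and $W=k^{-2}L-I$. Then $c\le\|f\|\le C$ and

$$
\|W^{j_0}f\|\le C(Cj_0/k)^{j_0}\le C16^{-j_0}.
$$

Let $f_0$ be the spectral part of $f$ on which $|W|\le1/8$. It follows that $\|W^j(f-f_0)\|\le C8^{-j}2^{-j_0}$ for $j\le j_0$, and $\|W^jf_0\|\le C8^{-j}$ for all $j$.

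Let $h$ be bounded and holomorphic on $\mathcal D_k=\{|\lambda-k^2|<k^2/2\}$, and let $h^\flat$ be its Taylor polynomial of degree $j_0-1$ at $k^2$. Cauchy's estimates give

$$
\|W^i(h^\flat(L)f-h(L)f_0)\|\le C2^{-j_0}\sup_{\mathcal D_k}|h|,\qquad i=0,1.\tag{6.5}
$$

The function $h^\flat(L)f$ is supported in $\mathcal B$.

**Step 2. An approximate adjoint solution.** If $\beta\ge\eta_0/2$, let $P(\lambda)=I$. Otherwise, the diagonal entries of $A(\lambda)$ are at least $cm^2$ apart on $\mathcal D_k$. In that case let $P(\lambda)$ be the Riesz projection for the eigenvalue within $c_0$ of $-\beta\lambda$. It is holomorphic and equals $\operatorname{diag}(0,1)+O(m^{-2})$.

In both cases, $\|A(\lambda)\|\le a/2$ on $\operatorname{Ran}P(\lambda)$, and likewise for the transposes. Define

$$
\mathbf Y_0=P(L)(0,f_0),\qquad h_t(\lambda)=e^{-tA(\lambda)^T}P(\lambda)^T\binom01,\qquad\psi(t)=h_t^\flat(L)f.
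$$

Then $|h_t|+a^{-1}|\partial_th_t|\le Ce^{at/2}$ on $\mathcal D_k$, and $h_t(L)f_0$ is annihilated by $\partial_t+A^*$. By (6.5),

$$
\|\psi(t)\|\le Ce^{at/2},\qquad\|\psi'+A^*\psi\|\le Cm^22^{-j_0}e^{at/2},\qquad|\langle\mathbf Y_0,\psi(0)\rangle|\ge c.
$$

Also $\|\mathbf Y_0\|\le C$ and $\mathbf B^*\psi=0$. For any control, the solution of (3.1) therefore satisfies $\frac d{dt}\langle\mathbf Y,\psi\rangle=\langle\mathbf Y,\psi'+A^*\psi\rangle$. If the integral below is finite, $\langle\mathbf Y(t),\psi(t)\rangle$ tends to zero along a sequence of times. Integrating gives

$$
\int_0^\infty e^{at/2}\|\mathbf Y(t)\|\,dt\ge e^{cm}\|\mathbf Y_0\|.\tag{6.6}
$$

This proves (a).

**Step 3. The Riccati operator.** By [1, Theorem 2.1], $\langle\mathbf P\mathbf Y_0,\mathbf Y_0\rangle$ is the minimum of $|\mathbf Y|_a^2+|u|_a^2$ over the solutions of (3.1). Lemmas 3.1 and 3.3, with $N=\lceil m\rceil$, give $\|\mathbf P\|\le e^{Cm}$.

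For the vector of Step 2, (6.6) and the Cauchy–Schwarz inequality give $\langle\mathbf P\mathbf Y_0,\mathbf Y_0\rangle\ge e^{2cm}\|\mathbf Y_0\|^2$. Its backward orbit $\mathbf Y_-(t)=e^{-t(A+a)}\mathbf Y_0$ is well defined and has norm at most $e^{-at/2}\|\mathbf Y_0\|$. By (1.2),

$$
\langle\mathbf P\mathbf Y_0,\mathbf Y_0\rangle=\int_0^\infty\big(\|\mathbf B^*\mathbf P\mathbf Y_-\|^2-\|\mathbf Y_-\|^2\big)dt\le a^{-1}\|\mathbf B^*\mathbf P\|^2\|\mathbf Y_0\|^2.
$$

This proves (b). ∎

### 6.3. Proof of Theorem 2.3(a)

Let $\mathcal A=-L+\chi_{\mathcal O}K$ and $M=\|K\|+1$. The Dyson series and Hölder's inequality for Schatten norms give the trace norm estimate

$$
\|e^{t\mathcal A}-e^{-tL}\|_1\le(e^{Mt}-1)\operatorname{tr}e^{-tL}.
$$

The eigenvalues of $e^{t\mathcal A}$ have modulus at most $e^{-\omega t}$. For $t=1/(4M)$, Lidskii's theorem and Weyl's inequality therefore give

$$
(2-e^{1/2})\operatorname{tr}e^{-2tL}\le|\operatorname{tr}e^{2t\mathcal A}|\le e^{-\omega t}\|e^{t\mathcal A}\|_1\le e^{-\omega t}e^{1/4}\operatorname{tr}e^{-tL}.
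$$

By Weyl's law, $\operatorname{tr}e^{-tL}\le C\operatorname{tr}e^{-2tL}$ for $t\le1$. Hence $\omega t\le C$, that is, $M\ge c\omega$. ∎

## References

1. W. Akram, D. Mitra, N. Nataraj and M. Ramaswamy, *Feedback stabilization of parabolic coupled system and its numerical study*, arXiv:2303.11067.
2. A. Bensoussan, G. Da Prato, M. C. Delfour and S. K. Mitter, *Representation and Control of Infinite Dimensional Systems*, 2nd ed., Birkhäuser, 2007.
3. A. Borichev, L. Golinskii and S. Kupin, *A Blaschke-type condition and its application to complex Jacobi matrices*, Bull. Lond. Math. Soc. 41 (2009).
4. T. Breiten and K. Kunisch, *Riccati-based feedback control of the monodomain equations with the FitzHugh–Nagumo model*, SIAM J. Control Optim. 52 (2014).
5. M. Demuth, M. Hansmann and G. Katriel, *On the discrete spectrum of non-selfadjoint operators*, J. Funct. Anal. 257 (2009).
6. B. A. Francis, *The linear multivariable regulator problem*, SIAM J. Control Optim. 15 (1977).
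7. J. S. Freudenberg and D. P. Looze, *Right half plane poles and zeros and design tradeoffs in feedback systems*, IEEE Trans. Automat. Control 30 (1985).
8. O. Herrmann, *On the approximation problem in nonrecursive digital filter design*, IEEE Trans. Circuit Theory 18 (1971).
9. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
10. D. Jerison and G. Lebeau, *Nodal sets of sums of eigenfunctions*, in Harmonic Analysis and Partial Differential Equations, Univ. Chicago Press, 1999.
11. B. Laroche, P. Martin and P. Rouchon, *Motion planning for the heat equation*, Internat. J. Robust Nonlinear Control 10 (2000).
12. G. Lebeau and L. Robbiano, *Contrôle exact de l'équation de la chaleur*, Comm. Partial Differential Equations 20 (1995).
13. K. D. Phung, G. Wang and Y. Xu, *Impulse output rapid stabilization for heat equations*, arXiv:1611.10075.
14. B. Simon, *Trace Ideals and Their Applications*, 2nd ed., Amer. Math. Soc., 2005.
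15. S. Xiang, *Quantitative rapid and finite time stabilization of the heat equation*, arXiv:2010.04696.
16. S. Xiang, Y. Xiao and C. Zhang, *Quantitative rapid stabilization for parabolic equations via the linear quadratic theory*, arXiv:2606.09063.
17. X. Zhu, *Sharp observability costs for strongly coupled parabolic systems with vanishing principal coupling*, arXiv:2609.35087.
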